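# Lumping Positive Bilinear Systems with a Price on Control: Lower Bounds and Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper lumping reduces a positive bilinear system with interval matrix controls and preserves its optimal values, provided that the cost does not depend on the matrix control. We show that this restriction cannot be removed, even by nonlinear reductions. Consider a strongly connected network with controlled arcs and a nonzero non-negative output. If control effort is priced by an $\ell_p$ norm with $p<\infty$, then no continuous reduction that preserves optimal values lowers the dimension. For $p=\infty$, every proper lumping remains exact. For quadratic effort we prove three sharper results. First, on regular networks with $n$ nodes and total mass as output, the least short-horizon error of a $k$-dimensional reduction, for linear final rewards, is exactly $n-k$ units for linear maps and $\lfloor (n-1)/k\rfloor$ units for continuous maps. Second, on strongly connected networks without exogenous input, the coarsest cost-preserving reduction is the quotient by the automorphism group. Third, optimal values are NP-hard to approximate even among systems that all lump to one fixed four-dimensional model.

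## I. Introduction

Many positive systems are steered by changing rates, such as those of a reaction, contact or transport network. This leads to models $\partial_t x=A(t)x+Bu(t)$ in which the matrix $A(t)\in[\underline A;\overline A]$ is a control. Jiménez-Pastor, Toller, Tribastone, Tschaikowski and Vandin [1] reduce such models by *proper lumping*, which replaces disjoint groups of variables by weighted sums. They prove that such an aggregation preserves optimal values exactly when it lumps both $\underline A$ and $\overline A$.

The costs in [1] may depend on $x$ and $u$, but changing $A$ is free. That paper regards this restriction as mild because the control set is bounded, and it names nonlinear reductions as a subject for future work. In this paper we ask what reductions, linear or not, can achieve once the running cost contains an effort term $E(A)$. Outputs are non-negative and nonzero throughout.

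Our first result is a dimension lower bound. Suppose that holding an entry of $A$ at its upper bound always costs something, and that the entry can influence the output. Then the column of that entry needs a dimension of its own (Theorem 1). The effort need not be smooth, convex or separable, and the reduction need not carry any dynamics. On a strongly connected network with all arcs controlled, this rules out dimension reduction for every $\ell_p$ effort with $p<\infty$, however small its weight. For $p=\infty$, proper lumping remains exact (Proposition 1).

For quadratic effort we determine how much is lost. On regular networks with total mass as output, which lump to a single variable, we compute the best short-horizon error for linear final rewards in every dimension $k$. It is proportional to $n-k$ for linear reductions and to $\lfloor (n-1)/k\rfloor$ for continuous ones (Theorem 2). On strongly connected networks without exogenous input, we show that a cost-preserving reduction can identify two states only if a symmetry of the network maps one to the other (Theorem 3).

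There are computational limits as well. Deciding whether two states can be identified is equivalent to graph isomorphism (Corollary 2). Approximating the optimal value is NP-hard even when the lumped model, its initial condition, the state costs and the horizon are all fixed (Theorem 4).

*Related work.* The closest results are the preservation theorems of [1], of [2] for uncertain Markov chains, and of [3] for controlled reaction networks. Minimal linear lumpings of uncontrolled systems are computed in [4], and bisimulation of control systems is studied in [5]. We are not aware of earlier lower bounds for nonlinear reductions of these systems under priced controls. Reducing an optimal control problem by its symmetries is classical [6], so the new part of Theorem 3 is the converse. The use of the Borsuk–Ulam theorem against continuous encodings comes from the theory of nonlinear widths [7], and [8] gives a related bound for representing all symmetric functions. Here the functions to be represented are only the optimal values of one given system, and the main work is to extract the state from them. Summarizing a distribution by quantiles, as in Theorem 2, is a standard device. Hardness results for other problems with matrix uncertainty are discussed in [9].

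## II. Preliminaries

*Notation.* Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones vector, $a_+=\max(a,0)$ and $X=\mathbb R^n_{>0}$. A matrix is Metzler if its off-diagonal entries are non-negative. If $L$ has full row rank, then $L^+=L^T(LL^T)^{-1}$. A function of the state is *$h$-invariant* if it is constant on each fibre of the map $h$.

**Definition 1 (Positive controlled system [1]).** A PCS $([\underline A;\overline A],O,B,U)$ is the system
$$\partial_t x(t)=A(t)x(t)+Bu(t),\qquad A(t)\in\mathcal A=[\underline A;\overline A],\quad u(t)\in U,$$
with output $Ox(t)$. Here $\underline A\le\overline A$ are Metzler, $B\ge0$, and $U$ is a compact set of non-negative vectors containing $0$.

We assume throughout that $O\ge0$ and $O\ne0$, and we put
$$c=\mathbf 1^TO,\qquad M=\tfrac12(\overline A+\underline A),\qquad \Delta=\tfrac12(\overline A-\underline A).$$
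An entry $(i,j)$ is *controlled* if $\Delta_{ij}>0$. Initial conditions lie in $X$, which is forward invariant. Controls are measurable. By approximation in $L^1$, piecewise continuous controls give the same optimal values below.

The *network* has an arc $j\to i$ whenever $i\ne j$ and $\overline A_{ij}>0$. The *depth* $d(i)$ is the length of a shortest path from $i$ to the support of $c$, and is $\infty$ if there is no such path.

**Definition 2 (Proper lumping [1]).** A non-negative matrix $L$ whose rows are nonzero and have disjoint supports is a proper lumping of the PCS if its row space contains the rows of $O$, $L\underline A$ and $L\overline A$. The reduced PCS is $([L\underline AL^+;L\overline AL^+],OL^+,LB,U)$.

By [1, Theorem 1], the two systems have the same optimal values for all $L$-invariant costs that do not depend on $A$.

**Example 1.** Let $G$ be the adjacency matrix of the Frucht graph, a connected cubic graph on 12 vertices with no nontrivial automorphism [10]. Take the PCS $([0.9G;1.1G],\mathbf 1^T,0,\{0\})$, with the same $\pm10\%$ intervals as in the experiments of [1]. Then $L=\mathbf 1^T$ is a proper lumping. The reduced PCS is the scalar system $\partial_ty=R(t)y$ with $R(t)\in[2.7;3.3]$.

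## III. Pricing the Matrix Control

We first add an effort term to the value function.

**Definition 3 (Effort and priced value).** An effort is a continuous function $E:\mathcal A\to\mathbb R$ with minimum $0$. For continuous final and running costs $\Phi$ and $\Psi$, the priced value from $x(0)=x$ is
$$V_E(x,\tau)=\inf_{A(\cdot),u(\cdot)}\Big\{\Phi(x(\tau))+\int_0^\tau\big[\Psi(t,x(t))+E(A(t))\big]\,dt\Big\}.$$

**Definition 4 (Charged entry).** An effort *charges* the entry $(i,j)$ by $\delta>0$ if, for every $A\in\mathcal A$ with $A_{ij}=\overline A_{ij}$, some $A'\in\mathcal A$ that differs from $A$ only in this entry satisfies $E(A')\le E(A)-\delta$.

**Example 2.** The quadratic effort
$$Q(A)=\sum_{i,j}(A_{ij}-M_{ij})^2$$
charges each controlled entry by $\Delta_{ij}^2$. For $1\le p\le\infty$, let $N_p(A)$ be the $\ell_p$ norm of the relative deviations $(A_{ij}-M_{ij})/\Delta_{ij}$ over the $m$ controlled entries. If $p<\infty$, then $N_p$ charges each controlled entry by $m^{1/p}-(m-1)^{1/p}$.

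Since we prove lower bounds, we ask very little of a reduction.

**Definition 5 (Reduction and cost preservation).** A reduction of dimension $k$ is a continuous map $h:X\to\mathbb R^k$. It *preserves the priced costs* if $x\mapsto Ox$ is $h$-invariant, and $V_E(\cdot,\tau)$ is $h$-invariant for all $\tau$ and all $h$-invariant $\Phi,\Psi$.

This condition is necessary for any model in the variables $h(x)$ to preserve optimal values in the sense of [1], whatever its dynamics and its effort term. For Theorems 1 and 2, a much smaller family of costs suffices.

**Definition 6 (Error).** Let $W(x,\tau,\lambda)$ be the priced value for $\Psi=0$ and $\Phi(x)=-\lambda cx$, where $\lambda\ge0$. Put
$$\operatorname{dis}(x,x')=\limsup_{\tau\to0}\ \sup_{\lambda\ge0}\frac{|W(x,\tau,\lambda)-W(x',\tau,\lambda)|}{\tau},$$
$$\operatorname{err}(h)=\sup\{\operatorname{dis}(x,x') : h(x)=h(x')\}.$$

Thus $W$ rewards the final output linearly and subtracts the effort spent, with the sign reversed. Any rule that predicts $W$ from $(h(x),\tau,\lambda)$ has worst-case error at least $\operatorname{err}(h)/2$ per unit of time. A reduction that preserves the priced costs has $\operatorname{err}(h)=0$.

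## IV. Main Results

We begin with the general lower bound.

**Theorem 1 (Dimension).** Fix a PCS, an effort $E$ and $\delta>0$. Let $J$ be the set of columns $j$ such that $E$ charges by $\delta$ some entry $(i,j)$ with $d(i)<\infty$. Then every reduction $h$ of dimension $k<|J|$ has $\operatorname{err}(h)\ge\delta$.

Together with Example 2, this gives the following.

**Corollary 1.** Suppose that $n\ge2$ and that the controlled arcs form a strongly connected graph on all $n$ nodes. Let $E=\varepsilon Q$ or $E=\varepsilon N_p$, with $\varepsilon>0$ and $1\le p<\infty$. Then every reduction with zero error has dimension at least $n$.

The condition $p<\infty$ cannot be dropped.

**Proposition 1 (Peak effort).** Let $E=f(N_\infty)$, where $f$ is continuous and nondecreasing with $f(0)=0$. Then every proper lumping preserves the priced costs. The values are those of the reduced PCS with its own effort $f(N_\infty)$.

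Boundedness of $\mathcal A$ does ensure that pricing changes an optimal value by at most $\tau\max E$. The next result shows that almost this whole range can occur within one fibre of a proper lumping. It also gives the exact benefit of each additional variable.

**Theorem 2 (Optimal error).** Let $G\in\{0,1\}^{n\times n}$ have all column sums equal to $g\ge1$. Consider the PCS $([0.9G;1.1G],\mathbf 1^T,0,\{0\})$, for which $\mathbf 1^T$ is a proper lumping. Take $E=Q$ and put $\delta=g/100$, so that $\max Q=n\delta$. Then, for $1\le k\le n$,
$$\min_{h:X\to\mathbb R^k\text{ linear}}\operatorname{err}(h)=(n-k)\,\delta,\qquad
\min_{h:X\to\mathbb R^k\text{ continuous}}\operatorname{err}(h)=\Big\lfloor\frac{n-1}{k}\Big\rfloor\delta .$$
The second minimum is attained by the total mass together with $k-1$ order statistics of $x$. For $G=I$, both formulas also hold if the limit in Definition 6 is replaced by any fixed horizon $\tau>0$.

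In particular, an error of at most $\eta\max Q$ requires $k\ge(1-\eta)n$ linear variables, whereas $\lceil1/\eta\rceil$ nonlinear ones suffice.

We next describe exactly which states can be identified. Let $\mathcal G$ be the group of permutation matrices $S$ with $S\underline A=\underline AS$, $S\overline A=\overline AS$ and $OS=O$.

**Theorem 3 (Rigidity).** Suppose that $n\ge2$, $B=0$, $E=Q$, and that the controlled arcs form a strongly connected graph on all $n$ nodes. If $h$ preserves the priced costs and $h(x)=h(x')$, then $x'=Sx$ for some $S\in\mathcal G$. Conversely, there is a reduction that preserves the priced costs and whose fibres are the orbits of $\mathcal G$.

Rescaling $\Phi$ and $\Psi$ gives the same statement for $\varepsilon Q$, for every $\varepsilon>0$.

**Example 3.** In Example 1 we have $\max Q=0.36$, and the proper lumping $\mathbf 1^T$ has error $0.33$. With four variables, the best linear reduction has error $0.24$ and the best continuous one has error $0.06$. Zero error requires all 12 dimensions. A reduction that preserves the priced costs must be injective.

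### A. Short-horizon values and the proofs of Theorems 1–3

The proofs, which are in the Appendix, rest on one observation. As the reward $\lambda$ grows, the optimal control pushes entries of $A$ to their upper bounds. The reward at which this becomes worthwhile for an entry $(i,j)$ depends on the individual variable $x_j$. On a short horizon $\tau$, rewards of order $\tau^{-d}$ isolate the rows of depth $d$.

To make this precise, for $Z\in[0,\infty]^{n\times n}$ define
$$\Gamma(Z)=\min_{A\in\mathcal A}\Big\{E(A)+\sum_{i,j}Z_{ij}(\overline A_{ij}-A_{ij})\Big\},$$
with the convention $\infty\cdot0=0$. For $d(i)<\infty$, put $\kappa_i=(c\overline A^{\,d(i)})_i/d(i)!$. Only shortest paths contribute to this number, so $\kappa_i>0$. For an integer $d\ge0$ and $x\in[0,\infty]^n$, define
$$Z^d_{ij}(x)=\begin{cases}\infty&\text{if } d(i)<d,\\ \kappa_ix_j&\text{if }d(i)=d,\\0&\text{if }d(i)>d,\end{cases}
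\qquad F_d(x)=\int_0^1\Gamma\big(Z^d(s^dx)\big)\,ds .$$

**Proposition 2 (Short-horizon values).** For every PCS and every effort, the following hold.

(a) We have $W(x,\tau,\lambda)=\lambda W_0(x,\tau)+\tau P(x,\tau,\lambda)$, where $0\le P\le E(\overline A)$ and
$$W_0(x,\tau)=-ce^{\overline A\tau}x-\int_0^\tau\max_{u\in U}ce^{\overline At}Bu\,dt .$$

(b) For fixed $x\in X$, as $\tau\to0$ and uniformly in $\lambda\ge0$,
$$P(x,\tau,\lambda)=\int_0^1\Gamma(Z(s))\,ds+o(1),\qquad Z_{ij}(s)=\lambda\,(ce^{\overline A\tau s})_i\,x_j .$$

(c) Each $F_d$ is continuous on $[0,\infty]^n$. For all $x,x'\in X$ and $\mu>0$,
$$\operatorname{dis}(x,x')\ge|F_d(\mu x)-F_d(\mu x')| .$$

The lower bounds in Theorems 1 and 2 use states whose coordinates differ greatly in size. For quadratic effort, the obstruction to zero error is present near every state.

**Proposition 3 (Finite ambiguity).** Let $E=Q$, and suppose that every column has a controlled entry in a row of finite depth. There is a finite set $\mathcal S$ of non-negative matrices, each with exactly one nonzero entry per row, such that $\operatorname{dis}(x,x')=0$ implies $x'=Sx$ for some $S\in\mathcal S$. Consequently, no reduction of dimension less than $n$ has zero error when restricted to a nonempty open subset of $X$.

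Theorem 3 is proved by following pairs of trajectories and showing that the only relevant matrices in $\mathcal S$ are symmetries.

## V. Computation with Priced Controls

Without an effort term, the lumpings of [1], [2] are computed in polynomial time. Theorem 3 identifies the problem that takes their place.

**Corollary 2.** Given a rational PCS as in Theorem 3 and rational $x,x'\in X$, deciding whether some reduction that preserves the priced costs identifies $x$ and $x'$ is polynomial-time equivalent to graph isomorphism.

One might still hope to solve the lumped problem and then correct its value for the effort, using the full model and the given initial condition. The next result excludes this in the worst case.

**Theorem 4 (Hardness over a fixed reduced model).** There exist a four-dimensional PCS, an initial condition $y$, a horizon $T$ and affine costs $\hat\Phi,\hat\Psi$, all rational, for which the following problem is NP-hard.

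- *Input:* a rational PCS, a proper lumping $L$ whose reduced PCS is the fixed one, a state $x\in X$ with $Lx=y$, and an integer $m\ge1$ with $\max Q/m\le3$.
- *Output:* the value $V_{Q/m}(x,T)$ for the costs $\hat\Phi\circ L$ and $\hat\Psi\circ L$, up to additive error $1$.

Without the effort term, all these instances have the same optimal value by [1]. With it, the total effort is at most the constant $3T$. So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method recovers the priced value to within a certain fixed fraction of this budget. This includes reductions that are approximate, discontinuous, or tailored to one cost and one initial condition.

## VI. Conclusion

The exactness of proper lumping depends on how the matrix control is priced. It survives a price on the largest relative deviation. On strongly connected networks with controlled arcs and non-negative outputs, any $\ell_p$ price with $p<\infty$ rules out every exact continuous reduction of dimension. For quadratic effort and no exogenous input, only the symmetries of such a network remain. Nonlinear reductions are still useful for approximation: on regular networks and short horizons, their optimal error decays like $1/k$, while linear reductions need almost all variables. We leave open the optimal error on general networks at a fixed horizon.

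## Appendix

We use the Borsuk–Ulam theorem [11] in the following form. If $k<N$, then every continuous map from the boundary of $[-1,1]^N$ to $\mathbb R^k$ takes the same value at some pair $t,-t$.

**Proof of Proposition 2.** We first record some properties of $\Gamma$. Clearly $0\le\Gamma\le E(\overline A)$. Since $E\ge0$,
$$\Gamma(Z)\le\Gamma(\theta Z)\le\theta\,\Gamma(Z)\qquad\text{for }\theta\ge1.\tag{1}$$

Moreover, $\Gamma$ is continuous on $[0,\infty]^{n\times n}$. To see this, let $Z^{(m)}\to Z$. A minimizer for $Z$ has $A_{ij}=\overline A_{ij}$ wherever $Z_{ij}=\infty$. Using it as a candidate for $Z^{(m)}$ gives $\limsup\Gamma(Z^{(m)})\le\Gamma(Z)$. Conversely, since $\Gamma$ is bounded, every limit point of minimizers for $Z^{(m)}$ also has $A_{ij}=\overline A_{ij}$ wherever $Z_{ij}=\infty$. Dropping the non-negative terms at those entries gives $\liminf\Gamma(Z^{(m)})\ge\Gamma(Z)$.

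(a) Put $\xi(t)=\lambda ce^{\overline A(\tau-t)}$, which is non-negative because $\overline A$ is Metzler. Along any trajectory,
$$\partial_t\big(\xi(t)x(t)\big)=-\xi(t)(\overline A-A(t))x(t)+\xi(t)Bu(t).$$
Integrating, the cost of the controls $(A,u)$ equals
$$\lambda W_0(x,\tau)+\int_0^\tau\Big[E(A)+\xi(\overline A-A)x(t)+\big(\max_{v\in U}\xi Bv-\xi Bu\big)\Big]dt.\tag{2}$$
The three terms of the integrand are non-negative, so $P\ge0$. Choosing $A=\overline A$ and a measurable maximizer $u$ gives $P\le E(\overline A)$.

(b) The controls are bounded and $x>0$. Hence there is $\eta=\eta(\tau)\to0$ such that every trajectory satisfies $(1-\eta)x\le x(t)\le(1+\eta)x$ on $[0,\tau]$. For small $\tau$, the integrand of (2) at time $t=\tau(1-s)$ is therefore at least $(1-\eta)\Gamma(Z(s))$. It is at most $(1+\eta)\Gamma(Z(s))$ if we choose a measurable minimizer $A$ for $\Gamma(Z(s))$ and a maximizer $u$. So the error in (b) is at most $\eta E(\overline A)$, independently of $\lambda$.

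(c) Continuity of $F_d$ follows from that of $\Gamma$ by dominated convergence. If $d(i)<\infty$, then $(ce^{\overline At})_i=\kappa_it^{d(i)}(1+o(1))$ as $t\to0$. If $d(i)=\infty$, this entry vanishes. Thus, for $\lambda=\mu\tau^{-d}$ and fixed $s>0$, the matrix $Z(s)$ tends to $Z^d(s^d\mu x)$. By (b) and dominated convergence,
$$P(x,\tau,\mu\tau^{-d})\to F_d(\mu x).$$
For a given $\tau$, if $W_0(x,\tau)\ne W_0(x',\tau)$, then the supremum over $\lambda$ in Definition 6 is infinite, because $P$ is bounded. Otherwise it equals $\sup_\lambda|P(x,\tau,\lambda)-P(x',\tau,\lambda)|$. In both cases it is at least the difference of the values of $P$ at $\lambda=\mu\tau^{-d}$, and the claim follows. ∎

**Proof of Theorem 1.** Write $J=\{j_1,\dots,j_N\}$, and choose entries $(i_r,j_r)$ charged by $\delta$ with $d(i_r)<\infty$. For $\rho>1$ and $t\in[-1,1]^N$, define $x^t\in X$ by
$$x^t_{j_q}=\rho^{3q+t_q}\quad(1\le q\le N),\qquad x^t_j=1\quad(j\notin J).$$
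By the Borsuk–Ulam theorem, $h(x^t)=h(x^{-t})$ for some boundary point $t$. After exchanging $t$ and $-t$ if necessary, $t_r=1$ for some $r$. Let $\rho\to\infty$ along a sequence on which $r$ is constant, and put $d=d(i_r)$ and $\mu=\rho^{-3r}$.

The vectors $\mu x^{t}$ and $\mu x^{-t}$ converge to vectors $v^+,v^-\in\{0,\infty\}^n$. The infinite coordinates of $v^+$ are the $j_q$ with $q\ge r$, and those of $v^-$ are the $j_q$ with $q>r$. Proposition 2(c) gives
$$\operatorname{err}(h)\ge F_d(v^+)-F_d(v^-).$$

Now $F_d(v^\pm)$ is the minimum of $E$ on the face $\mathcal A^\pm$ of $\mathcal A$ defined by requiring $A_{ij}=\overline A_{ij}$ whenever $d(i)<d$, or $d(i)=d$ and $v_j^\pm=\infty$. We have $\mathcal A^+\subseteq\mathcal A^-$. The entry $(i_r,j_r)$ is fixed at its upper bound on $\mathcal A^+$ and is free on $\mathcal A^-$. Applying Definition 4 to a minimizer on $\mathcal A^+$ gives a point of $\mathcal A^-$ whose effort is smaller by at least $\delta$. Hence $F_d(v^+)-F_d(v^-)\ge\delta$. ∎

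**Proof of Proposition 1.** The reduced interval has midpoint $\hat M=LML^+$ and radius $\hat\Delta=L\Delta L^+\ge0$. They satisfy $LM=\hat ML$ and $L\Delta=\hat\Delta L$.

Take a trajectory $x(t)$ with controls $(A,u)$, and put $y=Lx$. Then $|L(A-M)x|\le N_\infty(A)\hat\Delta y$ entrywise. Hence $L(A-M)x=\Theta\hat\Delta y$ for a measurable diagonal matrix $\Theta(t)$ whose entries have modulus at most $N_\infty(A(t))$. The reduced controls $R=\hat M+\Theta\hat\Delta$ and $u$ generate $y$ with no greater effort.

Conversely, take a reduced trajectory $y(t)$ with controls $(R,u)$. In the same way, $(R-\hat M)y=\Theta\hat\Delta y$ with $\Theta$ diagonal and $|\Theta_{rr}|\le N_\infty(R)$. Let $\tilde\Theta$ be diagonal, with $\tilde\Theta_{ii}=\Theta_{rr}$ if $L_{ri}>0$, and $\tilde\Theta_{ii}=0$ if column $i$ of $L$ is zero. Then $L\tilde\Theta=\Theta L$. The control $A=M+\tilde\Theta\Delta$ has no greater effort than $R$ and satisfies $LA=(\hat M+\Theta\hat\Delta)L$. By uniqueness of solutions, $Lx(0)=y(0)$ implies $Lx(t)=y(t)$. The optimal values therefore coincide. ∎

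**Proof of Proposition 3.** Let $\operatorname{dis}(x,x')=0$. By Proposition 2(c), $F_d(\mu x)=F_d(\mu x')$ for all $d$ and all $\mu>0$. For $d\ge1$,
$$\nu F_d(\nu^dx)=\int_0^\nu\Gamma(Z^d(s^dx))\,ds .$$
Differentiating in $\nu$ gives $\Gamma(Z^d(\mu x))=\Gamma(Z^d(\mu x'))$ for all $\mu>0$. For $d=0$ this is immediate.

For $E=Q$, minimizing entry by entry gives
$$\Gamma(Z)=\sum_{i,j}\Big[\Delta_{ij}^2-(\Delta_{ij}-Z_{ij}/2)_+^2\Big].\tag{3}$$
So the second derivative of $\mu\mapsto\Gamma(Z^d(\mu x))$ is a step function on $(0,\infty)$. Each controlled entry $(i,j)$ with $d(i)=d$ contributes a positive jump at $\mu=2\Delta_{ij}/(\kappa_ix_j)$, and there are no other jumps. These jumps cannot cancel, so $x$ and $x'$ give the same set of jump points.

For each $j$, choose a controlled entry $(i,j)$ with $d(i)<\infty$. Its jump point for $x'$ equals the jump point for $x$ of some controlled entry $(a,b)$ with $d(a)=d(i)$. That is,
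$$x'_j=\frac{\kappa_a\Delta_{ij}}{\kappa_i\Delta_{ab}}\,x_b .$$
There are finitely many choices of $(a,b)$ for each $j$, and they define $\mathcal S$.

Finally, every nonempty open subset of $X$ contains a point fixed by no $S\in\mathcal S\setminus\{I\}$. A small enough cube around this point is disjoint from its images under all these $S$. A reduction with zero error on the cube is injective there, so its dimension is at least $n$ by the Borsuk–Ulam theorem. ∎

### A. Proof of Theorem 2

Here $ce^{\overline At}=e^{1.1gt}\mathbf 1^T$. By Proposition 2(a),(b), (1) and (3), we have $\operatorname{dis}(x,x')=\infty$ if $\mathbf 1^Tx\ne\mathbf 1^Tx'$. Otherwise,
$$\operatorname{dis}(x,x')=\sup_{\lambda\ge0}\Big|\sum_j\varphi(\lambda x_j)-\sum_j\varphi(\lambda x'_j)\Big|,\tag{4}$$
where $\varphi(w)=g\,[0.01-(0.1-w/2)_+^2]$. We will use only that $\varphi$ is continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(w)\to\delta$ as $w\to\infty$.

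If $G=I$, the problem splits into $n$ scalar problems, and constant controls are optimal by Jensen's inequality. At any fixed $\tau$, the same description of $\operatorname{dis}$ then holds with
$$\varphi(w)=\min_{a\in[0.9,1.1]}\big\{(a-1)^2+w(e^{1.1\tau}-e^{a\tau})/\tau\big\}.$$
This function has the same properties, so the argument below also proves the last sentence of the theorem.

Write $n_x(s)=|\{j:x_j>s\}|$.

**Lemma 1.** Let $x,x'$ be positive vectors with equal sums, and let $m\ge0$. If $n_x(s)-n_{x'}(s)\le m$ for $0\le s<\max_jx'_j$, then $\sum_j\varphi(\lambda x_j)-\sum_j\varphi(\lambda x'_j)\le m\delta$ for all $\lambda>0$.

*Proof.* Put $K=n_x-n_{x'}$, $s_0=\max_jx'_j$ and $\omega(s)=\lambda\varphi'(\lambda s)$, using right derivatives. The function $\omega$ is non-negative and nonincreasing, with integral $\delta$. The difference to be bounded is $\int_0^\infty\omega K$. Equal sums give $\int_0^\infty K=0$, and $K\ge0$ on $[s_0,\infty)$. Therefore
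$$\int_0^\infty\omega K=\int_0^\infty(\omega-\omega(s_0))K\le\int_0^{s_0}(\omega-\omega(s_0))K\le m\delta.\qquad∎$$

For $k=n$ the identity has zero error, and so does the map described in the continuous upper bound below. For the lower bounds we may assume $k<n$.

*Linear upper bound.* Take $h(x)=(\mathbf 1^Tx,x_1,\dots,x_{k-1})$. If $h(x)=h(x')$, the first $k-1$ terms in (4) cancel. The remaining $n-k+1$ coordinates satisfy the hypothesis of Lemma 1 with $m=n-k$, because $n_{x'}(s)\ge1$ below their maximum. Exchanging $x$ and $x'$ gives $\operatorname{err}(h)\le(n-k)\delta$.

*Linear lower bound.* Let $h(x)=Hx$. By Carathéodory's theorem for cones, $H\mathbf 1=Hv$ for some $v\ge0$ with at most $k$ nonzero entries. The states $x=\mathbf 1$ and $x'=(1-\varepsilon)v+\varepsilon\mathbf 1$ lie in one fibre. If their sums differ, the error is infinite. Otherwise take $\lambda=\varepsilon^{-1/2}$ and let $\varepsilon\to0$. The first sum in (4) tends to $n\delta$, and the second has upper limit at most $k\delta$.

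*Continuous upper bound.* Put $m=\lfloor(n-1)/k\rfloor$, so that $n\le k(m+1)$. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted coordinates. Let $h(x)$ consist of $\mathbf 1^Tx$ and the $x_{(i)}$ with $i=\min\{n,1+q(m+1)\}$ for $q=1,\dots,k-1$.

Suppose that $h(x)=h(x')$ and that $n_x(s)-n_{x'}(s)\ge m+1$ for some $s<\max_jx'_j$. The integers $i$ with $n_{x'}(s)<i\le n_x(s)$ then include $m+1$ consecutive members of $\{2,\dots,n\}$. One of them has the form $i=1+q(m+1)$, necessarily with $1\le q\le k-1$. For this $i$ we have $x_{(i)}>s\ge x'_{(i)}$, a contradiction. So Lemma 1 applies, in both orders, and $\operatorname{err}(h)\le m\delta$.

*Continuous lower bound.* With the same $m$, choose disjoint sets $J_1,\dots,J_k\subseteq\{1,\dots,n-1\}$ of size $m$. For $\rho>1$ and $(t,\theta)\in[-1,1]^k\times[-1,1]$, put $x_j=\rho^{3q+t_q}$ for $j\in J_q$, and $x_j=1$ for the other $j<n$. Choose $x_n$ so that
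$$\mathbf 1^Tx=(n+2+\theta)\rho^{3k+2}.$$
Then $x_n\ge\rho^{3k+2}$.

By the Borsuk–Ulam theorem, $h$ identifies the states given by two antipodal boundary points $\pm(t,\theta)$. If $\theta\ne0$, their sums differ and the error is infinite. Otherwise we may assume that $t_r=1$ for some $r$. Take $\lambda=\rho^{-3r}$ in (4). Each $j\in J_r$ contributes $\varphi(\rho)-\varphi(1/\rho)$. For every other $j$, the two arguments of $\varphi$ are both at least $\rho^2$ or both at most $\rho^{-2}$. Letting $\rho\to\infty$ gives $\operatorname{err}(h)\ge m\delta$. ∎

### B. Proofs of Theorem 3 and Corollary 2

Assume the hypotheses of Theorem 3, and let $h$ preserve the priced costs.

**Lemma 2 (Tracking).** Let $h(y)=h(y')$, and let $\gamma$ be the trajectory from $y$ under a control $A$ on $[0,\tau]$. There is a control $A'$ whose trajectory $\gamma'$ from $y'$ satisfies $h\circ\gamma'=h\circ\gamma$ and $\int_0^\tau Q(A')\le\int_0^\tau Q(A)$.

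*Proof.* Take $\Phi=0$ and the $h$-invariant running cost $\Psi_m(t,z)=m\|h(z)-h(\gamma(t))\|$. The value from $y$, and hence from $y'$, is at most $\int Q(A)$. So there are controls $A_m$, with trajectories $\gamma_m$ from $y'$, such that
$$m\int_0^\tau\|h(\gamma_m)-h(\gamma)\|+\int_0^\tau Q(A_m)\le\int_0^\tau Q(A)+\frac1m .$$
Along a subsequence, $A_m$ converges weakly in $L^2$ to a control $A'$, and $\gamma_m$ converges uniformly to some $\gamma'$ by the Arzelà–Ascoli theorem. Passing to the limit in the integral equation shows that $\gamma'$ is the trajectory of $A'$. The displayed inequality gives $h\circ\gamma'=h\circ\gamma$. The bound on the effort follows from weak lower semicontinuity of the $L^2$ norm. ∎

Let $\mathcal S$ be as in Proposition 3, so that any two points in a fibre of $h$ are related by a matrix in $\mathcal S$. Call $y\in X$ *generic* if distinct matrices in the finite set $\{I\}\cup\mathcal S\cup\{TS:T,S\in\mathcal S\}$ take distinct values at $y$. Generic points form an open dense set.

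If $y$ is generic, $S\in\mathcal S$ and $h(Sy)=h(y)$, then $y=TSy$ for some $T\in\mathcal S$. Hence $TS=I$, and $S$ is invertible. Since $S$ has one positive entry per row, it acts on the unit vectors by $Se_j=s_je_{\pi(j)}$, for a permutation $\pi$ and numbers $s_j>0$.

**Lemma 3.** Let $y$ be generic, $S\in\mathcal S$ and $h(Sy)=h(y)$. Then $h(Sz)=h(z)$ for all $z$ in some nonempty open subset of $X$. Moreover, for every row vector $\xi$,
$$\max_{A\in\mathcal A}\{\xi SAy-Q(A)\}=\max_{A'\in\mathcal A}\{\xi A'Sy-Q(A')\}.\tag{5}$$

*Proof.* We have $Sy\ne Ty$ for all $T\in\mathcal S\setminus\{S\}$, and the controls are bounded. So there is $\tau_0>0$ such that $\gamma'(t)\ne T\gamma(t)$ for all these $T$, all $t\le\tau_0$, and all trajectories $\gamma$ from $y$ and $\gamma'$ from $Sy$. For such trajectories and times,
$$h(\gamma'(t))=h(\gamma(t))\quad\Longrightarrow\quad\gamma'(t)=S\gamma(t).\tag{6}$$

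By Lemma 2 and (6), $h(Sz)=h(z)$ for every $z$ reachable from $y$ at time $\tau_0$. These points contain an open set. Indeed, the curve $\gamma(t)=e^{Mt}y+tw$ satisfies $\partial_t\gamma-M\gamma=w-tMw$. Every row has a controlled entry, so for all small $w$ this vector equals $(A(t)-M)\gamma(t)$ on $[0,\tau_0]$ for some control $A$.

To prove (5), fix $A\in\mathcal A$ and apply Lemma 2 to this constant control on $[0,\tau]$, where $\tau\le\tau_0$. Let $A'_\tau\in\mathcal A$ be the time average of the tracking control. Jensen's inequality gives $Q(A'_\tau)\le Q(A)$. Expanding $\gamma'(\tau)=S\gamma(\tau)$ to first order gives $A'_\tau Sy\to SAy$ as $\tau\to0$. A limit point $A'$ thus satisfies $A'Sy=SAy$ and $Q(A')\le Q(A)$. This proves "$\le$" in (5). Starting instead from a constant control at $Sy$, and tracking it from $y$, proves "$\ge$". ∎

**Lemma 4.** If $y$ is generic, $S\in\mathcal S$ and $h(Sy)=h(y)$, then $S\in\mathcal G$.

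*Proof.* Let $\Omega$ be the open set from Lemma 3. Since the output is $h$-invariant, $OSz=Oz$ on $\Omega$, and so $OS=O$. Lemma 3 applies at every generic $z\in\Omega$. By continuity, (5) holds with $y$ replaced by any $z\in\Omega$.

Define
$$\eta_{ij}(w)=\max_{a\in[\underline A_{ij},\overline A_{ij}]}\{wa-(a-M_{ij})^2\}.$$
This function is continuously differentiable, and $\eta_{ij}'(w)$ is the point of $[\underline A_{ij},\overline A_{ij}]$ nearest to $M_{ij}+w/2$. Taking $\xi=\theta e_{\pi(i)}^T$ in (5) gives
$$\sum_j\eta_{ij}(\theta s_iz_j)=\sum_j\eta_{\pi(i)\pi(j)}(\theta s_jz_j)\qquad(z\in\Omega,\ \theta\in\mathbb R).$$
Differentiating in $z_j$ and dividing by $\theta\ne0$ yields
$$s_i\,\eta'_{ij}(\theta s_iz_j)=s_j\,\eta'_{\pi(i)\pi(j)}(\theta s_jz_j).\tag{7}$$
Letting $\theta\to\pm\infty$, we obtain for all $i,j$
$$s_i\overline A_{ij}=s_j\overline A_{\pi(i)\pi(j)},\qquad s_i\underline A_{ij}=s_j\underline A_{\pi(i)\pi(j)}.\tag{8}$$

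In particular, if $(i,j)$ is controlled, then so is $(\pi(i),\pi(j))$. For small $\theta$, both sides of (7) are then affine in $\theta$, with slopes $s_i^2z_j/2$ and $s_j^2z_j/2$. Hence $s_i=s_j$. By connectivity, all $s_i$ have a common value $s$. Summing all entries of $OS=O$ gives $s=1$, because $O\ge0$ and $O\ne0$. So $S$ is a permutation matrix, and (8) shows that $S\in\mathcal G$. ∎

**Proof of Theorem 3.** Let $h(x)=h(x')$. As in the proof of Lemma 3, the set reachable from $x$ at time $1/m$ has nonempty interior. It therefore contains a generic point $y_m$. By Lemma 2, some $y_m'$ reachable from $x'$ at time $1/m$ has $h(y_m')=h(y_m)$. By Proposition 3 and Lemma 4, $y_m'=S_my_m$ with $S_m\in\mathcal G$. Since $y_m\to x$, $y_m'\to x'$ and $\mathcal G$ is finite, $x'=Sx$ for some $S\in\mathcal G$.

For the converse, let $h$ list a finite set of generators of the $\mathcal G$-invariant polynomials. Invariant polynomials separate the orbits of a finite group, so the fibres of $h$ are the orbits. For $S\in\mathcal G$, the substitution $(x,A)\mapsto(Sx,SAS^{-1})$ preserves the dynamics, the set $\mathcal A$, the output, the effort $Q$ and all $h$-invariant costs. It therefore preserves the priced values. ∎

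**Proof of Corollary 2.** By Theorem 3, the question is whether $x'=Sx$ for some $S\in\mathcal G$. Colour each ordered pair $(i,j)$ by $(\underline A_{ij},\overline A_{ij})$. Colour each vertex $j$ by column $j$ of $O$ together with $x_j$ in one copy, and together with $x'_j$ in another. The question becomes an isomorphism problem for coloured digraphs, which reduces to graph isomorphism by standard constructions [12].

Conversely, given graphs $G_1$ and $G_2$, form their disjoint union and add one vertex adjacent to all others. Let $G$ be the adjacency matrix, and take the PCS $([0.9G;1.1G],\mathbf 1^T,0,\{0\})$. Let $x$ equal $1$ on $G_1$, $2$ on $G_2$ and $3$ on the new vertex. Obtain $x'$ by exchanging the values $1$ and $2$. An automorphism maps $x$ to $x'$ if and only if $G_1$ and $G_2$ are isomorphic. ∎

### C. Proof of Theorem 4

For a graph, let $\chi$ be the largest fraction of edges in a cut. There is a constant $\eta_0>0$ such that estimating $\chi$ within additive error $\eta_0$ is NP-hard on cubic graphs [13], [14]. Fix a rational $\varepsilon\in(0,1/8]$ with $65\varepsilon^2\le\eta_0$, and put $K=\varepsilon^{-2}$ and $T=\varepsilon^{-4}$.

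*The system.* Take a cubic graph with $N$ vertices. Replace each edge by two opposite arcs, giving $m=3N$ arcs. The PCS has a variable $p_u$ for each vertex $u$, a variable $q_e$ for each arc $e=(u,v)$, and two further variables $s$ and $w$:
$$\begin{aligned}
\partial_ts&=0,\\
\partial_tp_u&=-p_u+\alpha_us,&&\alpha_u\in[1/K;2/K],\\
\partial_tq_e&=-q_e+\tfrac12p_u+\beta_ep_v,&&\beta_e\in[0;2],\\
\partial_tw&=\textstyle\sum_e\gamma_eq_e,&&\gamma_e\in[0;2].
\end{aligned}$$
The controls $\alpha_u,\beta_e,\gamma_e$ are distinct matrix entries, and $B=0$. Initially $s=K$, $p_u=q_e=1$ and $w=m$. We have $\max Q/m=2+1/(12K^2)\le3$.

Let $\bar p$ and $\bar q$ be the averages of the $p_u$ and of the $q_e$, and let $\bar w=w/m$. Put $Lx=Ox=(s,\bar p,\bar q,\bar w)$. Since the graph is cubic, $L$ is a proper lumping. The reduced PCS is
$$\partial_ts=0,\qquad\partial_t\bar p=-\bar p+\alpha s,\qquad\partial_t\bar q=-\bar q+(\tfrac12+\beta)\bar p,\qquad\partial_t\bar w=\gamma\bar q,$$
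with the same intervals and with initial condition $y=(K,1,1,1)$. It does not depend on the graph. Take
$$\hat\Phi=\bar q-1-4\varepsilon(\bar w-1),\qquad\hat\Psi=(1+4\varepsilon+8\varepsilon^2)\bar q-\tfrac34\bar p-\tfrac12-4\varepsilon^2 .$$
We will show that the priced value $V=V_{Q/m}(x,T)$ satisfies
$$-\chi/\varepsilon^2-64\le V\le-\chi/\varepsilon^2+1.\tag{9}$$
An estimate of $V$ within $1$ then gives $\chi$ within $65\varepsilon^2\le\eta_0$, which proves the theorem.

*Rewriting the cost.* Every trajectory has $p_u\in[1,2]$. Put $\sigma_u=p_u-1\in[0,1]$. For $e=(u,v)$, put
$$b_e=\beta_e-1+\tfrac12p_v,\qquad D_e=b_e^2+\tfrac14\sigma_v(1-\sigma_v),\qquad r_e=2(q_e-1).$$
Since $\hat\Phi$ vanishes initially, the final cost is the integral of its time derivative. The total cost is thus the integral over $[0,T]$ of
$$\frac1m\sum_u\Big(\alpha_u-\frac3{2K}\Big)^2+\frac1m\sum_e\Big[(\beta_e-1)^2+\beta_ep_v-\frac{p_v}4-\frac12+(\gamma_e-1)^2-4\varepsilon(\gamma_e-1)q_e+8\varepsilon^2q_e-4\varepsilon^2\Big].$$
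Completing squares, this integrand equals
$$\frac1m\sum_u\Big(\alpha_u-\frac3{2K}\Big)^2+\frac1m\sum_e\Big[D_e+(\gamma_e-1-2\varepsilon q_e)^2-\varepsilon^2r_e^2\Big].\tag{10}$$
Also $r_e(0)=0$ and $\partial_tr_e=-r_e+f_e$, where
$$f_e=\sigma_u-\sigma_v+\omega_e,\qquad\omega_e=\sigma_v(1-\sigma_v)+2b_ep_v .$$
Since $\sigma_v(1-\sigma_v)\le1/4$ and $p_v\le2$, we have $\omega_e^2\le\frac12\sigma_v(1-\sigma_v)+32b_e^2\le32D_e$.

*Lower bound in (9).* From $\partial_t(r_e^2)\le f_e^2-r_e^2$ we get $\int_0^Tr_e^2\le\int_0^Tf_e^2$. With $\theta=64\varepsilon^2\le1$,
$$\varepsilon^2f_e^2\le\varepsilon^2(1+\theta)(\sigma_u-\sigma_v)^2+\frac{2\varepsilon^2}{\theta}\omega_e^2\le\varepsilon^2(1+\theta)(\sigma_u-\sigma_v)^2+D_e .$$
The function $\frac1m\sum_e(\sigma_u-\sigma_v)^2$ is convex on $[0,1]^N$. Its maximum is therefore attained at a vertex of the cube and equals $\chi$. By (10), every control has cost at least
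$$-\varepsilon^2(1+\theta)\chi T\ge-\chi/\varepsilon^2-64 .$$

*Upper bound in (9).* Let $\sigma^*\in\{0,1\}^N$ be a maximum cut. Choose
$$\alpha_u=(1+\sigma_u^*)/K,\qquad\beta_e=1-p_v/2,\qquad\gamma_e=1+2\varepsilon q_e .$$
These controls are admissible, because $p_v\in[1,2]$ and $q_e\in[1/2,3/2]$ along the resulting trajectory. We obtain $\sigma_u(t)=\sigma_u^*(1-e^{-t})$, $D_e\le e^{-t}/4$ and $f_e=\sigma_u-\sigma_v^2$.

If $e$ crosses the cut, then one of $f_e$ and $-f_e$ is at least $1-2e^{-t}$ for all $t$. Solving the equation for $r_e$ gives $|r_e(t)|\ge1-(1+2t)e^{-t}$. Using $r_e^2\ge2|r_e|-1$, we get $\int_0^Tr_e^2\ge T-6$. The first sum in (10) integrates to $T/(12K^2)=1/12$. Therefore
$$V\le\frac1{12}+\frac14-\varepsilon^2\chi(T-6)\le-\chi/\varepsilon^2+1 .$$
This proves (9) and the theorem. ∎
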